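# Multiscale Filtering: Reference-Relative Fine-Tuning Attains Optimal Coverage Without Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

TailSFT (Malladi et al., 2026) discards the training examples whose loss has fallen most relative to the initial policy. Its authors prove that an idealized version covers the expert at least as well as two other losses. Their theorem has no prompts and no function approximation, and an oracle chooses its threshold. We remove these three restrictions and analyze the minibatch filter itself. For any finite class $\Pi$, averaging filtered runs over several batch sizes gives
$$\mathrm{Cov}_{CN}(\hat\pi)\le(1+\rho)\min_{\pi\in\Pi}\mathrm{Cov}_N(\pi)+\varepsilon$$
once the budget multiplier $C$ is of order $\kappa\log(1+\rho/\varepsilon)/\log(1+\rho\kappa)$. Here $\kappa$ measures the variation in prompt difficulty. The method uses $O(\log|\Pi|/(\varepsilon\log(\rho C)))$ demonstrations. We prove that both the multiplier and the sample size are optimal among all learners, up to absolute constants. For prompts of comparable difficulty and $\rho=1$, the optimal multiplier is $\Theta(\log(1/\varepsilon))$, whereas learners that ignore the initial policy need $\Omega(1/\varepsilon)$.

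## 1 Introduction

Reinforcement learning can only reinforce responses that its starting policy produces. Chen et al. (2026) quantify this through the *coverage profile*, the mass of expert responses that a model underweights by a given factor. It is therefore natural to ask how supervised fine-tuning (SFT) should be run when coverage is the goal.

Malladi et al. (2026) propose TailSFT, which removes from each minibatch the examples that have improved most since initialization. Their main theorem concerns *expert conditioning*, where the expert is the initial policy restricted to a set of correct responses. It shows that a loss clipped relative to the initial policy, with the best threshold, is never worse than cross-entropy or a loss clipped at an absolute level. It also gives an instance, at scale $N=4/3$, where the comparison is strict.

That theorem treats a single prompt and optimizes over all distributions, so nothing is learned about unobserved responses. Unless the initial policy already covers the expert, the resulting coverage profile equals the unobserved expert mass. This is close to one when responses rarely repeat. The theorem also leaves open how to choose the threshold, and whether some other method does better. We ask:

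> *How much coverage can a learner gain by consulting the initial policy, and does filtering obtain all of it?*

**Contributions.** We answer both parts up to absolute constants.

1. We give a tuning-free algorithm built on the TailSFT minibatch filter (Algorithm 1). It competes with every policy in an arbitrary finite class, allows prompts, and does not assume that the class contains the expert (Theorem B.1, Claim 1).
2. We prove matching lower bounds on the sampling budget and the sample size. They apply to all learners, including randomized and improper ones (Claims 2 and 3).
3. We show that ignoring the initial policy can make the required budget exponentially larger (Claim 4).
4. For the original clipped losses, we prove an inequality for every convex class that recovers the dominance theorem of Malladi et al. as a special case. We also exhibit an advantage of $1/(2N)$ at every scale $N\ge3$. In their setting, the expected advantage is at most $Ne^{1-N}$ unless the initial policy already covers the expert (Theorem C.1).

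**Broader outlook.** The initial policy supplies information that demonstrations cannot: it tells the learner which examples are poorly covered, up to an unknown common scale. Ranking within a batch does not depend on that scale. The learner still does not know how much of the tail is worth pursuing, and our bounds determine the price of this uncertainty.

## 2 Preliminaries on Coverage

**Notation and setting.** Prompts and responses lie in countable sets. We write $z=(x,y)$ and $\pi(z)=\pi(y\mid x)$. The learner receives $n$ independent examples from the law $P$ given by $x\sim\mu$ and $y\sim\pi^\star(\cdot\mid x)$. It knows a policy class $\Pi$ and an initial policy $\pi_0$ that is positive on the support of $P$. Logarithms are natural unless a base is shown.

**The coverage profile.** Following Chen et al. (2026), define
$$\mathrm{Cov}_N(\pi)=P\big(\pi^\star(z)\ge N\pi(z)\big),\qquad \mathrm{OPT}_N=\min_{\pi\in\Pi}\mathrm{Cov}_N(\pi).$$
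Smaller values are better, and $N$ corresponds to a sampling budget. Our target is
$$\mathrm{Cov}_{CN}(\hat\pi)\le(1+\rho)\,\mathrm{OPT}_N+\varepsilon. \tag{1}$$
We call $C$ the *budget multiplier*. The benchmark $\mathrm{OPT}_N$ is at least as strong as minimizing any loss over $\Pi$, however that loss is tuned.

**Definition 2.1 (Spread).** The expert has *spread at most $\kappa$* if there is $a>0$ such that
$$a\le \pi^\star(z)/\pi_0(z)\le\kappa a\quad\text{on the support of }P.$$

The learner is not told $a$. In expert conditioning,
$$\pi^\star(y\mid x)=\frac{\pi_0(y\mid x)\mathbf 1\{y\in S_x\}}{p(x)},\qquad p(x)=\pi_0(S_x\mid x),$$
so the spread is $\sup_xp(x)/\inf_xp(x)$. The success rates $p(x)$ may themselves be arbitrarily small. The setting of Malladi et al. has $\kappa=1$. Soft preferences are also allowed, since reweighting correct responses by factors in $[1,b]$ multiplies the spread by at most $b^2$.

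**Clipped losses.** Malladi et al. compare the per-example losses
$$-\log\pi(z),\qquad \Big[\log\frac{\alpha}{\pi(z)}\Big]_+,\qquad \Big[\log\frac{\beta\pi_0(z)}{\pi(z)}\Big]_+ .$$
We denote their empirical minimizers over $\Pi$ by $\pi_{\rm ERM}$, $\pi_{{\rm ABS},\alpha}$ and $\pi_{{\rm OFF},\beta}$. As in that work, ties in single-prompt problems are broken by minimizing $\mathrm{KL}(\pi\|\pi_0)$. We call their setting *tabular*: one prompt, finitely many responses, expert conditioning on a set $S$, and $\Pi$ equal to all distributions.

## 3 Multiscale Filtering: Fine-Tuning for Optimal Coverage

We first present the algorithm, then examine the clipped losses as a warm-up, and finally state the main result.

### 3.1 The Multiscale Filtering Algorithm

Each run keeps only the least improved example in a batch of size $B$. This is the TailSFT filter with filtering fraction $1-1/B$ and no length normalization. The run then takes a Soft-Bayes step (Orseau et al., 2017) on mixture weights over $\Pi$. A batch of size $B$ probes roughly the worst $1/B$ fraction of the data, so we average over several batch sizes.

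> **Algorithm 1 (Multiscale filtering).**
>
> **Input:** $\Pi$, $\pi_0$, $n$ examples, and targets $\rho,\varepsilon,\delta$. Set $\sigma=\log(8|\Pi|/\delta)/n$.
>
> **Run with batch size $B$.** Set $T=\lfloor n/B\rfloor$ and $h=\sigma B$, and let $\lambda_1$ be uniform on $\Pi$. For $t=1,\dots,T$:
> 1. Let $q_t=\sum_{\pi\in\Pi}\lambda_t(\pi)\,\pi$.
> 2. Among the next $B$ examples, keep one, $z_t$, that minimizes $q_t(z)/\pi_0(z)$.
> 3. With the convention $0/0=1$, update
> $$\lambda_{t+1}(\pi)=\lambda_t(\pi)\,\frac{1+h\,\pi(z_t)/q_t(z_t)}{1+h}.$$
>
> The run returns $\bar\pi_B=\frac1T\sum_{t=1}^Tq_t$.
>
> **Output.** With $K=\lfloor\log_2(1+\rho/\varepsilon)\rfloor$ and $B^\dagger=\lceil\rho/(2^{11}\sigma)\rceil$, return
> $$\hat\pi=\frac13\bar\pi_1+\frac13\bar\pi_{B^\dagger}+\frac1{3K}\sum_{j=1}^K\bar\pi_{2^j}.$$

All runs share the same data. The algorithm does not use $N$, $C$, $\kappa$, $a$ or $\mathrm{OPT}_N$.

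### 3.2 Warm-Up: Clipped Losses Beyond the Tabular Case

Suppose that $\Pi$ is convex, $C>1$ and $C\ge\kappa$. Theorem C.1 shows that, for a suitable $\beta$ and on every dataset, the empirical coverage profiles satisfy
$$\widehat{\mathrm{Cov}}_{N'}(\pi_{{\rm OFF},\beta})\le\frac{C}{C-1}\min_{\pi\in\Pi}\widehat{\mathrm{Cov}}_N(\pi)\qquad\text{for all }N'>CN.$$
Thus offset clipping competes with the whole class and has no additive error.

Function approximation also enlarges its advantage. At $N=16$, if the initial policy does not already cover the expert, the expected tabular gain over cross-entropy is below $5\times10^{-6}$. For mixtures of two models, the gain over both baselines can be $1/32$, and it persists as $n\to\infty$.

The suitable $\beta$ depends on $a$ and $N$, and the displayed inequality concerns the training sample. Our main theorem has neither limitation.

### 3.3 Theoretical Analysis

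For $\varepsilon\le\rho\le1$ and $1\le\kappa\le1/\varepsilon$, define
$$C^\star=\kappa\,\frac{\log(1+\rho/\varepsilon)}{\log(1+\rho\kappa)}.$$

**Theorem 3.1 (Informal).** *Consider experts of spread at most $\kappa$. If $C$ exceeds a constant multiple of $C^\star$, then for each $N$, Algorithm 1 satisfies (1) with probability $1-\delta$ using*
$$n=O\left(\frac1\varepsilon\left(\frac{\log|\Pi|}{\log(\rho C)}+\log\frac8\delta\right)\right)$$
*examples. At constant confidence, no learner can use fewer examples by more than a constant factor. If $C$ is below a small constant multiple of $C^\star$, no learner can guarantee (1) with any number of examples.*

Appendix B contains the formal statement and proof. For $\kappa=\rho=1$, its results give the following comparison.

| Learner | Budget multiplier for $2\,\mathrm{OPT}_N+\varepsilon$ |
|---|---|
| One filtered run, batch size tuned to $\mathrm{OPT}_N$ | $O(1)$ |
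| Best untuned learner, attained by Algorithm 1 | $\Theta(\log(1/\varepsilon))$ |
| Any learner without access to $\pi_0$ | $\Omega(1/\varepsilon)$ |

To see where $C^\star$ comes from, observe that the learner does not know how much mass the best model leaves uncovered. It must hedge among candidate values $\eta_1=0$ and $\eta_{k+1}\approx\eta_k+\kappa(\rho\eta_k+\varepsilon)$. There are about $C^\star/\kappa$ candidates, and each can claim a share of order $\kappa/C$ of the learner's probability.

**Connections to prior work.** Besides Malladi et al. (2026), the closest work is Chen et al. (2026). Their tournament competes with a misspecified class for arbitrary experts. In our notation it has an additive term of order $N/C$, which does not vanish with more data. Their second tournament removes this term under a stronger closeness assumption on the class. We instead use the relation between the expert and $\pi_0$, and assume nothing about the quality of $\Pi$. Appendix A credits the techniques on which we build.

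## 4 Discussion

Filtering relative to the initial policy is minimax optimal for (1), in both budget and sample size. Several limitations remain. Our updates act on mixture weights and take time linear in $|\Pi|$, so we make no claim about gradient descent on a neural network. The larger batches filter much more aggressively than the experiments of Malladi et al., and we report no experiments of our own. The lower bounds in Claims 2 and 3 use a large scale $N$, so a learner designed for one small $N$ might do better. We have not optimized constants.

## References

- R. Bell and T. Cover. Competitive optimality of logarithmic investment. *Mathematics of Operations Research*, 1980.
- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- C. Chakraborty and C. Ma. The statistical benefits of multiple responses for learning from demonstrations. arXiv:2609.33291, 2026.
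- F. Chen, A. Huang, N. Golowich, S. Malladi, A. Block, J. Ash, A. Krishnamurthy, and D. Foster. The coverage principle: How pre-training enables post-training. *ICLR*, 2026. arXiv:2510.15020.
- Y. Fan, S. Lyu, Y. Ying, and B.-G. Hu. Learning with average top-k loss. *NeurIPS*, 2017.
- N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
- K. Kawaguchi and H. Lu. Ordered SGD: A new stochastic optimization framework for empirical risk minimization. *AISTATS*, 2020.
- N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
- S. Malladi, S. Jelassi, D. Foster, J. Ash, and A. Krishnamurthy. TailSFT: Filtered fine-tuning improves post-training performance. arXiv:2608.25756, 2026.
- S. Mindermann et al. Prioritized training on points that are learnable, worth learning, and not yet learnt. *ICML*, 2022.
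- L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017. arXiv:1901.02230.
- S. Shalev-Shwartz and Y. Wexler. Minimizing the maximal loss: How and why. *ICML*, 2016.

## A Additional Related Work

**Training on hard examples.** Shalev-Shwartz and Wexler (2016), Fan et al. (2017), and Kawaguchi and Lu (2020) train on the largest losses in a dataset or minibatch. Mindermann et al. (2022) select examples by their loss relative to a second model. We take the score from TailSFT; our contribution is the averaging scheme and its coverage analysis.

**Multiplicative updates.** Soft-Bayes is an instance of Prod (Cesa-Bianchi et al., 2007). Lemma B.1 combines its standard potential argument with mistake counting in the style of Littlestone (1988). The first-order argument in Appendix C adapts the competitive optimality of log-optimal portfolios (Bell and Cover, 1980) to a clipped loss.

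**Learning from demonstrations.** Joshi et al. (2025) and Chakraborty and Ma (2026) obtain sample complexity of order $\log|\mathcal R|/(\varepsilon\log k)$ for pass@$k$ with a known reward class $\mathcal R$. There, each candidate reward can be evaluated on a demonstration. Here, whether a demonstration is covered depends on the unknown value $\pi^\star(z)$. Our Claim 3 places the usual unseen-label argument for such rates inside a multiscale construction.

## B Theoretical Analysis: Multiscale Filtering with Prompts and Function Approximation

A *learner* is any randomized map from samples to policies. It may depend on $\mu,\Pi,\pi_0,N,C,\kappa,\rho,\varepsilon$, and its output need not lie in $\Pi$ or its convex hull.

**Theorem B.1.** *Let $0<\varepsilon\le\rho\le1$, $\varepsilon\le1/16$, $1\le\kappa\le1/\varepsilon$ and $C\ge1$.*

1. ***Multiscale filtering meets the target.*** *Let $\Pi$ be finite, let $\delta\in(0,1)$, and let the expert have spread at most $\kappa$. Suppose that*
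$$C\ge2^{17}C^\star\qquad\text{and}\qquad n\ge\frac{2^{11}}{\varepsilon}\left(\frac{\log|\Pi|}{\log(\rho C)}+\log\frac8\delta\right).$$
*Then for each $N\ge1$, Algorithm 1 satisfies (1) with probability at least $1-\delta$.*

2. ***The budget is optimal.*** *Suppose that $C\le2^{-10}C^\star$. For every $n$ and every learner, there are a scale $N$ and an expert conditioning instance, with spread at most $\kappa$ and $|\Pi|\le1/\varepsilon$, on which (1) fails with probability at least $1/3$.*

3. ***The sample size is optimal.*** *Suppose that $\rho C\ge2$, $d\ge22\log C$ and $n\le2^{-12}d/(\varepsilon\log(\rho C))$. For every learner, there are a scale $N$ and an expert conditioning instance, with spread $1$ and $\log|\Pi|\le d$, on which (1) fails with probability at least $1/3$.*

4. ***The initial policy is needed.*** *For every $n$ and every learner that is not given $\pi_0$, there is a single-prompt expert conditioning instance, with $|\Pi|\le9C$ and $\mathrm{OPT}_2=0$, on which $\mathrm{Cov}_{2C}(\hat\pi)\ge1/(18C)$ with probability at least $1/3$.*

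### B.1 Proof of Theorem B.1

Three lemmas analyze the update, the filter and the averaging step. A fourth supplies the construction for Claims 2 and 3. We then prove the claims in order.

Write $\iota=\log(8/\delta)$ and $\Lambda=\log|\Pi|+\iota=\sigma n$. Fix $N$, let $\pi^\circ\in\Pi$ attain $\eta:=\mathrm{OPT}_N$, and put
$$G=\{z\in\operatorname{supp}P:\ \pi^\star(z)<N\pi^\circ(z)\}.$$
Then $P(G^c)\le\eta$. We will use $n/2\le BT\le n$ for $B\le n$, and
$$\frac1{\log(1+u)}\le1+\frac1u\qquad(u>0). \tag{2}$$

**Lemma B.1 (Large corrections are rare).** *Fix $R>0$ and a run with $B\le n$. Let $p_t(R)$ be the probability, given the first $t-1$ batches, that $\pi^\circ(z_t)>Rq_t(z_t)$. With probability at least $1-\delta/8$,*
$$\sum_{t=1}^Tp_t(R)\le\frac{4\Lambda}{\log(1+\sigma BR)}+2\iota .$$

**Proof.** The update keeps the weights positive and summing to one. Since $\lambda_{T+1}(\pi^\circ)\le1$,
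$$\sum_{t=1}^T\log\Big(1+h\frac{\pi^\circ(z_t)}{q_t(z_t)}\Big)\le\log|\Pi|+T\log(1+h)\le2\Lambda .$$
Every summand is nonnegative. Hence the indicators $X_t=\mathbf 1\{\pi^\circ(z_t)>Rq_t(z_t)\}$ satisfy $\sum_tX_t\le2\Lambda/\log(1+hR)$.

The conditional mean of $e^{-X_t}$ is $1-(1-e^{-1})p_t(R)\le e^{-p_t(R)/2}$. Thus $\mathbb E\exp\big(\sum_t(p_t(R)/2-X_t)\big)\le1$. By Markov's inequality, $\sum_tp_t(R)\le2\sum_tX_t+2\iota$ except with probability $e^{-\iota}=\delta/8$. ∎

For $D>0$, call a batch size $B$ *$D$-admissible* if either $B=1$, or
$$B\eta\le\tfrac18,\qquad B\sigma\le\tfrac1{512},\qquad D\ge256\kappa .$$
Define $A_t=\{z\in G:\pi^\star(z)\ge DNq_t(z)\}$. These are the examples that the comparator covers at scale $N$ and the iterate misses at scale $DN$.

**Lemma B.2 (Coverage of one run).** *Let $B$ be $D$-admissible. With probability at least $1-\delta/4$, there is a set $I\subseteq[T]$ with $|I|\ge3T/4$ and*
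$$\frac1T\sum_{t\in I}P(A_t)\le\frac{16\sigma}{\log(1+\sigma BD)}+\frac{8\iota}{n}.$$

**Proof.** Let
$$F_t=\Big\{z:\ \frac{q_t(z)}{\pi_0(z)}\le\frac{\kappa a}{DN}\Big\}.$$
The upper bound in Definition 2.1 gives $A_t\subseteq F_t$. Whenever a batch meets $F_t$, the retained example lies in $F_t$. Set $I=[T]$ if $B=1$, and otherwise set $I=\{t:P(F_t)\le1/(2B)\}$.

First let $t\in I$. If one example of the batch lies in $A_t$ and all others lie outside $F_t$, that example is retained. On $A_t$ we have $\pi^\circ>\pi^\star/N\ge Dq_t$. Therefore
$$p_t(D)\ge BP(A_t)\big(1-P(F_t)\big)^{B-1}\ge\frac B2P(A_t).$$
Lemma B.1 with $R=D$, together with $BT\ge n/2$, gives the stated bound on the sum.

Now let $t\notin I$, so that $B>1$. With probability at least $1-e^{-1/2}-B\eta\ge1/4$, the batch meets $F_t$ and is contained in $G$. In that case $z_t\in F_t\cap G$, and
$$\pi^\circ(z_t)>\frac{\pi^\star(z_t)}N\ge\frac{a\pi_0(z_t)}N\ge\frac D\kappa\,q_t(z_t).$$
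Thus $p_t(D/\kappa)\ge1/4$. Lemma B.1 with $R=D/\kappa$, together with (2), gives
$$T-|I|\le24\Lambda+\frac{16\kappa n}{BD}\le\frac{24T}{256}+\frac{32T}{256}<\frac T4 .$$
Here we used $\Lambda\le2\sigma BT\le T/256$ and $n/B\le2T$. A union bound over the two applications of Lemma B.1 finishes the proof. ∎

**Lemma B.3 (Averaging runs).** *Let $\mathcal B$ be a fixed nonempty set of $D$-admissible batch sizes with smallest element $B_0$. Suppose that $\hat\pi\ge\frac{\omega}{|\mathcal B|}\sum_{B\in\mathcal B}\bar\pi_B$ pointwise and that $C\ge4D/\omega$. With probability at least $1-\delta$,*
$$\mathrm{Cov}_{CN}(\hat\pi)\le\eta+\frac{64\sigma}{\log(1+\sigma B_0D)}+\frac{32\iota}n. \tag{3}$$

**Proof.** The expected fraction of runs in $\mathcal B$ for which the conclusion of Lemma B.2 fails is at most $\delta/4$. By Markov's inequality, this fraction is at most $1/4$ with probability at least $1-\delta$. This step needs no independence between runs. Fix such a sample.

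Draw $B$ uniformly from $\mathcal B$, and then draw a round $t$ uniformly from that run. Call the pair *usable* if the run satisfies the conclusion of Lemma B.2 and $t$ belongs to its set $I$. This has probability at least $9/16$.

Let $A=\{z\in G:\pi^\star(z)\ge CN\hat\pi(z)\}$ and fix $z\in A$. The mean of $q_t(z)$ over the random pair is at most $\hat\pi(z)/\omega\le\pi^\star(z)/(4DN)$. By Markov's inequality, $z\notin A_t$ with probability at most $1/4$. So with probability at least $1/4$, the pair is usable and $z\in A_t$. Summing over $z\in A$ with weights $P(z)$ gives
$$\frac{P(A)}4\le\mathbb E_{B,t}\big[\mathbf 1\{\text{usable}\}P(A_t)\big]\le\frac{16\sigma}{\log(1+\sigma B_0D)}+\frac{8\iota}n .$$
Finally, $\mathrm{Cov}_{CN}(\hat\pi)\le P(G^c)+P(A)$. ∎

**A family of hard instances.** Take integers $m,L\ge1$ and a probability vector $(v_1,\dots,v_{L+1})$. Write $\eta_k=\sum_{l<k}v_l$, and set
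$$\Gamma=\lceil8Cm/\varepsilon\rceil,\qquad V=m\Gamma^L,\qquad N=4V,\qquad s_l=\Gamma^{L+1-l}.$$
The response space is a disjoint union of *cells* $Y_{l,i}$ of size $Vs_l$, for $l\in[L+1]$ and $i\in[m]$. The $m$ cells with first index $l$ form *shell $l$*. The initial policy is uniform. Prompts are uniform on $[M]$, where $M$ will be large.

A hidden random variable $H$ specifies a level $k\in[L]$ and, for each prompt $x$, a *target cell* $Z(x)$ in shell $k$. Given $H$, the sets $S_x$ are independent. Each is obtained by choosing a random cell and then a uniformly random subset of that cell with a prescribed size. We require two properties.

- **(i)** The cell lies in shell $l$ with probability $v_l$. It equals $Z(x)$ with probability $w_k\ge2\rho\eta_k+4\varepsilon$.
- **(ii)** The size is either $s_k$ or $ms_k$. It is $s_k$ if the cell is $Z(x)$, and $ms_k$ if the cell is any other cell of shell $k$.

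These subsets exist because every cell has at least $V\ge ms_k$ elements. The expert is uniform on $S_x$.

Let $\pi_H(\cdot\mid x)$ be the equal mixture of three uniform distributions: on $Z(x)$, on shell $k$, and on the union of the shells after $k$. Let $\Pi$ consist of all possible values of $\pi_H$.

**Lemma B.4 (Missing the target cell).** *Let $E$ be the event that the $n$ sampled prompts are distinct, and define*
$$c=\frac1M\sum_{x\in[M]}\min\big\{1,\ 4C\,\hat\pi(Z(x)\mid x)\big\}.$$
*If $\mathbb E[c\mid E]\le1/4$ and $M$ is large enough in terms of $n$ and $\varepsilon$, then (1) fails with probability at least $1/3$ on some fixed instance in the family.*

**Proof.** We first bound $\mathrm{OPT}_N$. The shells after $k$ contain at most $2mVs_k/\Gamma\le Vs_k$ responses. So $\pi_H\ge1/(3Vs_k)$ on those shells and on $Z(x)$, while $\pi_H\ge1/(3mVs_k)$ on the rest of shell $k$. By (ii), $\pi^\star\le3V\pi_H<N\pi_H$ on shells $k,\dots,L+1$. Hence $\mathrm{OPT}_N$ is at most the fraction of prompts whose cell precedes shell $k$. Given $H$, this fraction has mean $\eta_k$ and variance at most $1/M$.

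Next, condition on $H$, the sample and the learner's randomness. The sets $S_x$ of unsampled prompts keep their independent prior laws. Consider such a prompt with cell $Y$ and size $s$. A response in $S_x$ is covered at scale $CN$ only if $\hat\pi(y\mid x)>1/(CNs)$. The expected covered fraction of $S_x$ is therefore at most
$$\frac{CNs\,\hat\pi(Y\mid x)}{|Y|}.$$
For $Y=Z(x)$, this equals $4C\hat\pi(Z(x)\mid x)$. For a cell before shell $k$, it is at most $4Cm/\Gamma\le\varepsilon/2$. It follows that $\mathrm{Cov}_{CN}(\hat\pi)$ has conditional mean at least
$$\eta_k-\frac\varepsilon2+w_k(1-c)-\frac nM ,$$
and conditional variance at most $1/M$.

Since $\Pr(E)\ge1-n^2/M$, Markov's inequality gives $c\le1/2$ with probability at least $1/2-o(1)$ as $M\to\infty$. By (i) and Chebyshev's inequality, with probability at least $1/2-o(1)$ we have both
$$\mathrm{Cov}_{CN}(\hat\pi)\ge(1+\rho)\eta_k+\frac{11\varepsilon}8-\frac nM,\qquad \mathrm{OPT}_N\le\eta_k+\frac\varepsilon8 .$$
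For large $M$ these inequalities contradict (1). Averaging over $H$ and $(S_x)$ yields a fixed instance. ∎

**Proof of Claim 1.** From $\kappa\le1/\varepsilon$ and $\log(1+\rho\kappa)\le\rho\kappa$, we have
$$C^\star\ge\kappa,\qquad \rho C^\star\ge\log(1+\rho/\varepsilon)\ge\log2. \tag{4}$$
All batch sizes in Algorithm 1 are at most $n$, and $32\iota/n\le\varepsilon/2$. Put $\Delta=\rho\eta+\varepsilon/2$. It suffices to apply Lemma B.3 so that the middle term of (3) is at most $\Delta$.

*Case 1: $128\sigma\le\Delta$.* Set
$$D=2^{11}\Big(\kappa+\frac1\rho\Big),\qquad B_-=\frac{128}{D\Delta},\qquad B_+=\frac{\rho}{8\Delta}.$$
By (2), the middle term of (3) is at most $64\sigma+64/(B_0D)$. This is at most $\Delta$ whenever $B_0\ge B_-$. Every batch size $B\le B_+$ is $D$-admissible, because $\Delta\ge\rho\eta$ and $\Delta\ge128\sigma$.

If $B_-\le1$, take $\mathcal B=\{1\}$ and $\omega=1/3$. By (4), $4D/\omega\le36\cdot2^{11}C^\star\le C$.

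If $B_->1$, let $\mathcal B$ be the set of powers of two in $[B_-,B_+]$. These belong to $\{2,\dots,2^K\}$, since $B_+\le\rho/(4\varepsilon)\le2^K$. As $B_+/B_-=2(1+\rho\kappa)$, their number $J$ satisfies
$$J\ge\big\lfloor1+\log_2(1+\rho\kappa)\big\rfloor\ge\max\{1,\log_2(1+\rho\kappa)\}.$$
Take $\omega=J/(3K)$. If $\rho\kappa\ge1$, then $D\le2^{12}\kappa$, so $DK/J\le2^{12}C^\star$. If $\rho\kappa<1$, then $D\le2^{12}/\rho$, so $DK/J\le2^{12}C^\star/\log2$ by (4). In both cases $4D/\omega=12DK/J\le C$.

*Case 2: $128\sigma>\Delta$.* Take $\mathcal B=\{B^\dagger\}$, $\omega=1/3$ and $D=C/12\ge256\kappa$. Either $B^\dagger=1$, or
$$B^\dagger\le\frac{\rho}{2^{10}\sigma}\le\frac{\rho}{8\Delta}.$$
So $B^\dagger$ is $D$-admissible. By (4), $\rho C\ge2^{16}$, and therefore
$$\sigma B^\dagger D\ge2^{-15}\rho C\ge(\rho C)^{1/16}.$$
The middle term of (3) is thus at most $2^{10}\sigma/\log(\rho C)$. The assumption on $n$ gives $\sigma\le2^{-11}\varepsilon\log(\rho C)$, so this term is at most $\varepsilon/2\le\Delta$. ∎

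**Proof of Claim 2.** Set
$$m=\Big\lfloor\min\Big\{\kappa,\frac1{4\varepsilon}\Big\}\Big\rfloor\ge\frac\kappa8,\qquad L=\Big\lfloor\frac{\log(1+\rho/\varepsilon)}{\log(1+4m\rho)}\Big\rfloor\ge1 .$$
For $k\le L$, define recursively $v_k=4m(\rho\eta_k+\varepsilon)$. Then
$$\eta_{L+1}=\frac\varepsilon\rho\big((1+4m\rho)^L-1\big)\le1,$$
and we put $v_{L+1}=1-\eta_{L+1}$. Since $\log(1+4m\rho)\le4\log(1+\rho\kappa)$, we have $L\ge C^\star/(8\kappa)$. Hence $mL\ge C^\star/64\ge16C$.

Let $H=(k,i)$ be uniform on $[L]\times[m]$, and let $Z(x)=Y_{k,i}$. Each prompt chooses cell $Y_{l,j}$ with probability $v_l/m$. The size of $S_x$ is $s_k$ in the target cell and $ms_k$ elsewhere. Properties (i) and (ii) hold, and the spread is at most $m\le\kappa$. Each $v_k$ with $k\le L$ is at least $4m\varepsilon$, so $|\Pi|\le mL\le1/(4\varepsilon)$.

Given $E$ and $H$, each response is an independent uniform element of a cell chosen with these probabilities. This law does not depend on $H$. So $\hat\pi$ is independent of $H$ given $E$. The $mL$ possible target cells are disjoint, which gives $\mathbb E[c\mid E]\le4C/(mL)\le1/4$. Apply Lemma B.4. ∎

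**Proof of Claim 3.** Set
$$L=\Big\lceil\frac1{16\rho}\Big\rceil,\qquad m=\lceil512\rho C\rceil,\qquad U=\Big\lfloor\frac d{2\log m}\Big\rfloor .$$
Since $\rho C\ge2$, we have $m\le(\rho C)^{11}$ and $L\le1/\rho\le C$. The assumption on $d$ then gives $U\ge1$, $U\ge d/(44\log(\rho C))$ and $\log L\le d/2$.

Let $v_1=\dots=v_L=8\varepsilon$. Their sum is at most $\varepsilon/(2\rho)+8\varepsilon\le1$, and $v_{L+1}$ takes the remaining mass. Choose $M$ divisible by $U$ and split the prompts equally into types $u(x)\in[U]$.

Let $H=(k,f)$, where $k\in[L]$ and $f:[L+1]\times[U]\to[m]$ are independent and uniform. Prompt $x$ chooses cell $Y_{l,f(l,u(x))}$ with probability $v_l$, and $|S_x|=s_k$ always. Put $Z(x)=Y_{k,f(k,u(x))}$. The spread is $1$.

Property (ii) holds because no other cell of shell $k$ is ever chosen for $x$. Property (i) holds because $w_k=8\varepsilon$ and $\rho\eta_k\le8\varepsilon\rho(L-1)\le\varepsilon/2$. The policy $\pi_H$ depends only on $k$ and $f(k,\cdot)$, so $\log|\Pi|\le\log L+U\log m\le d$.

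Given $E$, the sample and $f$ are jointly independent of $k$. Call $(l,u)$ *revealed* if some example has a prompt of type $u$ and a response in shell $l$. For $l\le L$, this has probability at most $8\varepsilon n/U$. Given the sample, $f(l,u)$ is uniform whenever $(l,u)$ is not revealed. Averaging over $k$ and $f$ gives
$$\mathbb E[c\mid E]\le\frac{8\varepsilon n}U+\frac{4C}{mL}\le\frac18+\frac18 .$$
Apply Lemma B.4. ∎

**Proof of Claim 4.** Let $m=\lceil8C\rceil\le9C$. Take one prompt and $m$ disjoint cells $Y_1,\dots,Y_m$ of size $ms$, where $s$ is large. Let $\nu_j$ be proportional to $m$ on $Y_j$ and to $1$ on the other cells, and set $\Pi=\{\nu_1,\dots,\nu_m\}$.

Draw $i$ uniformly from $[m]$, and let $S'$ be a uniformly random $s$-element subset of $Y_i$. Put $S=S'\cup\bigcup_{j\ne i}Y_j$. Let $\pi_0=\tau\nu_i+(1-\tau)\delta_o$, where $\delta_o$ is the point mass on an extra response $o$ and $\tau\in(0,1]$ is arbitrary. The expert $\pi^\star=\nu_i(\cdot\mid S)$ gives mass $1/m$ to each cell. Since $\nu_i(S)=m/(2m-1)>1/2$, we have $\mathrm{OPT}_2=0$.

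Modify the experiment so that, within each cell, responses are drawn from $S$ without replacement. This changes its law by at most $n^2/s$ in total variation. In the modified experiment the sample is independent of $i$. Given the sample and $i$, each unobserved element of $Y_i$ lies in $S'$ with probability at most $1/m$.

A response in $S'$ is covered at scale $2C$ only if $\hat\pi(y)>1/(2Cms)$. At most $2Cms\,\hat\pi(Y_i)$ elements of $Y_i$ satisfy this. The learner does not see $\pi_0$, so $\mathbb E\,\hat\pi(Y_i)\le1/m$. The expected covered fraction of $S'$ is therefore at most
$$\frac ns+\frac{2C}m\le\frac ns+\frac14 .$$
As $s\to\infty$, at least half of $S'$ is uncovered with probability at least $1/2-o(1)$. On that event $\mathrm{Cov}_{2C}(\hat\pi)\ge1/(2m)\ge1/(18C)$. Averaging over $(i,S')$ yields a fixed instance. ∎

**Consequences of the upper-bound proof.**

1. *Tuned batch size.* Suppose that $n\ge256\Lambda/\varepsilon$, so that Case 1 applies. The batch size $B=\max\{1,\lfloor B_+\rfloor\}$ is admissible and satisfies $B\ge B_+/2\ge B_-$. Lemma B.3 with $\omega=1$ shows that $\bar\pi_B$ satisfies (1) with probability at least $1-\delta$ whenever $C\ge2^{13}(\kappa+1/\rho)$. This choice requires knowing $\mathrm{OPT}_N$.
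2. *Approximate spread.* If the inequalities in Definition 2.1 fail on a set of mass $\xi$, remove that set from $G$. Claim 1 then holds with $\mathrm{OPT}_N+\xi$ in place of $\mathrm{OPT}_N$.
3. *Infinite classes.* Suppose that a finite class $\Pi'$ contains, for each $\pi\in\Pi$, a policy $\pi'\ge\pi/2$. Then $\mathrm{Cov}_{2N}(\pi')\le\mathrm{Cov}_N(\pi)$. Running Algorithm 1 on $\Pi'$ competes with $\Pi$ at twice the budget.

## C Details for the Warm-Up

Let $\widehat{\mathrm{Cov}}$ denote the coverage profile with $P$ replaced by the empirical distribution.

**Theorem C.1.**

1. ***Offset clipping competes with any convex class.*** *Let $\Pi$ be convex and let the expert have spread at most $\kappa$. Fix $N\ge1$ and $C>1$, and set $Q=\max\{C,\kappa\}$ and $\beta=\kappa a/(CN)$. On every dataset, every finite-loss minimizer $\hat\pi$ of the offset loss over $\Pi$ satisfies*
$$\widehat{\mathrm{Cov}}_{N'}(\hat\pi)\le\frac Q{Q-1}\Big(\widehat{\mathrm{Cov}}_N(\pi)+\frac1C-\frac1Q\Big)\qquad\text{for all }\pi\in\Pi,\ N'>CN .$$

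2. ***The tabular advantage is exponentially small.*** *In the tabular setting with $1<N\le1/\pi_0(S)$,*
$$\mathbb E\Big[\mathrm{Cov}_N(\pi_{\rm ERM})-\inf_\beta\mathrm{Cov}_N(\pi_{{\rm OFF},\beta})\Big]\le Ne^{1-N}.$$

3. ***Function approximation makes it polynomial.*** *For every $N\ge3$, there are a single-prompt expert conditioning instance, a class $\Pi$ of mixtures of two policies, and a threshold $\beta$ such that, with probability at least $1-2e^{-n/(6N)}$,*
$$\mathrm{Cov}_3(\pi_{{\rm OFF},\beta})=0,\qquad \min\Big\{\mathrm{Cov}_N(\pi_{\rm ERM}),\ \inf_\alpha\mathrm{Cov}_N(\pi_{{\rm ABS},\alpha})\Big\}\ge\frac1{2N}.$$

**Proof of Claim 1.** Let $R_i=\pi(z_i)/\hat\pi(z_i)$. Let $g_i$ be the right derivative at $\theta=0$ of the loss of $(1-\theta)\hat\pi+\theta\pi$ on $z_i$. Then $g_i$ equals $1-R_i$, $[1-R_i]_+$ or $0$, according as $\hat\pi(z_i)$ is below, equal to or above $\beta\pi_0(z_i)$. Optimality gives $\sum_ig_i\ge0$. Split the sample into three groups.

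- If $\pi$ misses $z_i$ at scale $N$, then $g_i\le1$. This group has empirical mass $e_0=\widehat{\mathrm{Cov}}_N(\pi)$.
- If $\pi$ covers $z_i$ at scale $N$ and $\hat\pi$ misses it at scale $N'$, then $\hat\pi(z_i)<\pi^\star(z_i)/(CN)\le\beta\pi_0(z_i)$ and $R_i>C$. So $g_i\le1-C$. Let $e_1$ be the mass of this group.
- Otherwise $\pi(z_i)>a\pi_0(z_i)/N$. If $g_i\ne0$, then $R_i\ge a/(N\beta)\ge C/Q$. So $g_i\le1-C/Q$.

Consequently
$$0\le e_0+e_1(1-C)+(1-e_0-e_1)(1-C/Q).$$
Rearranging gives $e_0+e_1\le\frac Q{Q-1}(e_0+1/C-1/Q)$. The claim follows because $\widehat{\mathrm{Cov}}_{N'}(\hat\pi)\le e_0+e_1$. ∎

**Recovering the tabular theorem.** Let $\hat S$ be the set of observed responses. None of the three tabular solutions gives an unobserved response $y$ more than $\pi_0(y)$. Otherwise, we could move a little mass from $y$ to a response whose probability is below its value under $\pi_0$. This would lower the KL divergence without raising the loss. Hence, for $1<N'\le1/\pi_0(S)$, each solution $\pi$ satisfies
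$$\mathrm{Cov}_{N'}(\pi)\ge\pi^\star(S\setminus\hat S). \tag{5}$$

Now apply Claim 1 with comparator $\pi^\star$, $\kappa=1$ and $C=N=(N')^{1/3}$. Its right side is zero, so offset clipping covers every observed response and attains (5). For $N'>1/\pi_0(S)$, the choice $\beta=1$ returns $\pi_0$, whose profile is zero. Together these give the dominance statement of Malladi et al. (2026).

**Proof of Claim 2.** By (5), the difference is at most the expert mass of the observed responses that $\pi_{\rm ERM}$ misses. The policy $\pi_{\rm ERM}$ is the empirical distribution. So an observed response with expected count $r=n\pi^\star(y)$ is missed only if its count lies in $[1,r/N]$. This requires $r\ge N$. By the Chernoff bound, it has probability at most
$$e^{-r}(eN)^{r/N}=(Ne^{1-N})^{r/N}\le Ne^{1-N}.$$
Summing with weights $\pi^\star(y)$ proves the claim. ∎

**Proof of Claim 3.** Put $w=1/(2N)$ and $V=\lceil w^{-2}\rceil$. The responses are $u,o,o'$ and a set $W$ of size $V$. Let $S=\{u\}\cup W$. Let $\pi^\star(u)=w$, with the remaining mass uniform on $W$. For a small $\zeta>0$, set
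$$\pi_0=w\pi^\star+\zeta\delta_o+(1-w-\zeta)\delta_{o'}.$$
Then $\pi^\star=\pi_0(\cdot\mid S)$. The class consists of the policies
$$\nu_\theta=(1-\theta)\,\mathrm{Unif}(W)+\frac\theta2(\pi^\star+\delta_o),\qquad\theta\in[0,1].$$
With $b=(1+w)/2$, we have $\nu_\theta(u)=\theta w/2$ and $\nu_\theta(y)=(1-b\theta)/V$ on $W$.

We can write $\mathrm{KL}(\nu_\theta\|\pi_0)=\phi(\theta)+\frac\theta2\log(1/\zeta)$, where $\phi$ does not depend on $\zeta$ and is continuously differentiable on $[2w,1]$. Choose $\zeta$ small enough that the divergence is strictly increasing on this interval.

Let $\hat w$ be the empirical frequency of $u$. With probability at least $1-e^{-nw}-e^{-nw/3}$, we have $0<\hat w\le2w$. Assume this event.

Take $\beta=1/(2w)$. Then $\nu_1$ has zero offset loss, and zero loss at $u$ forces $\theta=1$. Since $\nu_1=\pi^\star/2$ on $S$, we get $\mathrm{Cov}_3(\pi_{{\rm OFF},\beta})=0$.

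The cross-entropy has derivative
$$-\frac{\hat w}\theta+\frac{(1-\hat w)b}{1-b\theta},$$
which is positive for $\theta>4w$. Thus cross-entropy selects $\theta\le4w$.

For absolute clipping with $\alpha\ge1/V$, the terms from $W$ are unclipped, and clipping the term from $u$ can only raise the derivative. Again $\theta\le4w$. For $\alpha<1/V$, the term from $u$ vanishes on $[2w,1]$, because there $\nu_\theta(u)\ge w^2>\alpha$. The loss is then nondecreasing on that interval, and tie-breaking selects $\theta\le2w$.

Every baseline therefore has $\nu_\theta(u)\le2w^2=\pi^\star(u)/N$. It leaves $u$ uncovered, so its coverage profile at scale $N$ is at least $w=1/(2N)$. ∎
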